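# The Originality Penalty: Beyond a Single Common Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Who bears the loss when an AI firm with market power buys correlated content? Dai, Farboodi, Golrezaei, and Shahshahani (2026) find that original creators lose the most, assuming one common factor, identical quadratic costs, and a non-degeneracy condition. We prove an "originality penalty" that needs none of these three assumptions. For every covariance matrix and heterogeneous power costs of any common exponent, market power shifts the model's weight toward conforming creators and amplifies their common bias. The effort ratios $1/2$ and $2^{-1/3}$, previously obtained in two special cases, are sharp bounds on aggregate effort in every market with quadratic costs. We then determine how far the penalty reaches. A single inequality characterizes all possible profiles of individual losses. For generic covariances, a sign condition decides whether uncorrelated creators always fare worst. We also characterize the cost functions that preserve the one-factor ranking, which disproves its asserted extension to general convex costs.

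## 1 Introduction

An AI firm that buys training content can lower its bill by buying less. This reduction need not fall evenly. Dai, Farboodi, Golrezaei, and Shahshahani (2026) model content as noisy signals that share one common factor, and they compare each creator's equilibrium effort with her socially optimal effort. Their central static result, Proposition 2, says that this ratio increases with her loading on the factor. An uncorrelated creator retains half of her optimal effort, while a member of a large homogeneous crowd retains about $2^{-1/3}\approx0.79$.

Content, however, is shaped by many trends at once, and creators differ in their costs. The argument of Dai et al. compares the roots of two scalar equations, so it does not cover several factors. It also requires the optimal estimator to weight every creator positively. This raises our question: is the originality penalty a general property of markets for correlated content?

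We first show that it is. We measure a creator's conformity by the regression coefficient of her bias on the error of the socially optimal model. For any covariance matrix and any power cost, the equilibrium model places more weight on conforming creators than the optimal model does, unless all creators conform equally. When the optimal weights are positive, retained income is also positively correlated with conformity. The creator-by-creator ranking of Dai et al. follows as a special case.

We next bound the size of the loss. Under quadratic costs, aggregate retained effort always lies in $[1/2,\,2^{-1/3})$. As a market is replicated, it converges to one of these two endpoints, according to whether the creators' biases can be cancelled against each other.

Finally, we identify what can be said about individuals. We characterize every possible profile of effort ratios and show that two factors generate all of them. We characterize the generic covariance matrices under which nobody fares worse than an uncorrelated creator. We also characterize the admissible cost functions. For a sum of powers such as $h^2/2+h^3/3$, the ranking fails even in the original one-factor model.

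Section 2 reviews earlier work. Section 3 presents the model and the general penalty, and Section 4 gives the characterizations. All proofs are in the appendices.

## 2 Background and Literature

The closest work is Dai et al. (2026). The game, the term "originality penalty," the one-factor first-order conditions, and the constants $1/2$ and $2^{-1/3}$ are theirs. They also give examples in which the ranking fails without non-degeneracy, and in which a creator over-produces. Their Section 3.1 asserts, without proof, that the penalty extends to general convex costs. We know of no later result that treats several factors or settles this assertion.

Other work studies different frictions in data markets. Acemoglu et al. (2022) analyze correlated data that users already own, and Cai et al. (2015) design payments that elicit costly precision. More recently, Zhang et al. (2026) consider the exit of distinctive creators under uniform contracts, and Luo et al. (2026) study how paying for training data affects the displacement of creators. Our concern is how correlation distributes a monopsonist's markdown.

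We borrow several ideas. The buyer's problem resembles norm-penalized portfolio choice (DeMiguel et al., 2009), and we compare penalties by the usual revealed-preference argument. Proposition 3 uses a classical formula for positive semidefinite solutions of a matrix equation (Khatri and Mitra, 1976). Proposition 4 uses the comparison principle for M-matrices (see Dellacherie et al., 2014). Related conditions on a precision matrix appear in the information acquisition problem of Liang et al. (2022). The role of curvature in monopoly distortions is well known (Bulow and Pfleiderer, 1983; Weyl and Fabinger, 2013). The last part of Proposition 5 relies on a theorem of Deny (1960), stated where it is used.

## 3 Static Model and a Universal Originality Penalty

### 3.1 Model Setup

There are $N$ creators and one buyer, who wants to estimate an unknown $X\in\mathbb R$.

**Production of Content.** Creator $i$ chooses effort $h_i\ge0$ and produces
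$$s_i=X+\varepsilon_i+\zeta_i,\qquad \varepsilon_i\sim\mathcal N(0,h_i^{-1}),\qquad \zeta\sim\mathcal N(0,\Gamma).$$
The noises $\varepsilon_i$ are independent of each other and of the bias vector $\zeta$. Zero effort produces no signal. The matrix $\Gamma$ is any positive semidefinite matrix. Until Section 4.3, costs are
$$C_i(h_i)=\frac{c_i}{k+1}h_i^{k+1},\qquad c_i>0,\quad k>0.$$
Dai et al. study $k=1$, $c_i\equiv c$, and $\Gamma=\sigma^2\beta\beta'$ with $\beta\ge0$.

**Aggregation of Data.** The buyer forms the best linear unbiased estimator $\hat X=\sum_iw_is_i$. Its weights sum to one, and its value is the precision $K(h)=1/\operatorname{Var}(\hat X)$.

**Definition 1 (Sequence of Play).** The buyer posts unit prices $p_i\ge0$. Each creator then maximizes $p_ih_i-C_i(h_i)$. Finally, the buyer collects $K(h)-\sum_ip_ih_i$.

Inducing effort $h_i$ requires the price $C_i'(h_i)$. Hence the equilibrium $h^*$ and the social optimum $h^{\rm sp}$ respectively maximize
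$$K(h)-\sum_ih_iC_i'(h_i)\qquad\text{and}\qquad K(h)-\sum_iC_i(h_i).\tag{1}$$
Both are unique. We write $w^*$ and $w^{\rm sp}$ for the corresponding weights, and $R_i=h_i^*/h_i^{\rm sp}$ whenever $h_i^{\rm sp}>0$. Two constants recur:
$$\rho=(1+k)^{-1/k},\qquad \bar\rho=(1+k)^{-1/(k+2)}.$$
For $k=1$ they equal $1/2$ and $2^{-1/3}$. A creator with $\zeta_i=0$ has $R_i=\rho$, and her presence changes nobody else's effort.

**Definition 2 (Conformity).** The conformity of creator $i$ is
$$b_i=\frac{\operatorname{Cov}(\zeta_i,\hat X^{\rm sp}-X)}{\operatorname{Var}(\hat X^{\rm sp})}.$$
The market is *non-degenerate* if $b_i<1$ for all $i$ or, equivalently, if $w_i^{\rm sp}>0$ for all $i$.

In the model of Dai et al., $b_i=\beta_i\Lambda(h^{\rm sp})$ in their notation. Conformity is then the loading up to a common positive constant, and our non-degeneracy condition coincides with theirs.

### 3.2 Originality Penalty under Arbitrary Correlation

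In a non-degenerate market, let $\operatorname{Cov}_w$ denote covariance across creators, with creator $i$ drawn with probability $w_i^{\rm sp}$. Our main result is the following.

**Proposition 1 (Universal Originality Penalty).** *In every market, $K(h^*)<K(h^{\rm sp})$. If all $b_i$ are equal, then $w^*=w^{\rm sp}$. Otherwise:*

*(a) The equilibrium shifts weight toward conforming creators and amplifies bias:*
$$\sum_iw_i^*b_i>\sum_iw_i^{\rm sp}b_i,\qquad \operatorname{Var}\Big(\sum_iw_i^*\zeta_i\Big)>\operatorname{Var}\Big(\sum_iw_i^{\rm sp}\zeta_i\Big).$$

*(b) If the market is non-degenerate, then $\operatorname{Cov}_w(b_i,R_i^{\,d})>0$ for every $d\in[1+k/2,\ 1+k]$.*

*(c) If the market is non-degenerate and $\zeta_i=\eta_0+\beta_i\eta$ for some centered, jointly Gaussian $(\eta_0,\eta)$, then $b_i<b_j$ implies $R_i<R_j$.*

Part (a) places no restriction on $\Gamma$ and allows negative weights. In part (b), $R_i^{1+k}$ is the fraction of her first-best income and surplus that creator $i$ retains, with first-best effort paid at marginal cost. Part (c) with $\eta_0=0$, $k=1$, and identical costs is the ranking of Dai et al.

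The reason is that both the planner and the buyer choose a portfolio of signals. Each trades off the portfolio's bias against a convex penalty on its weights, because a heavily weighted signal needs expensive effort. Market power acts exactly as an increase in this penalty. The buyer therefore spreads weight toward creators whom the planner had used sparingly, and those are the conforming ones.

### 3.3 Size of the Shortfall

We measure aggregate retained effort by
$$\bar R=\left(\frac{\sum_iC_i(h_i^*)}{\sum_iC_i(h_i^{\rm sp})}\right)^{1/(k+1)}.$$
With identical quadratic costs, $\bar R=\|h^*\|_2/\|h^{\rm sp}\|_2$. The *$n$-fold replica* of a market replaces each creator $i$ by $n$ copies, who share $c_i$ and $\zeta_i$ but have independent idiosyncratic noises.

**Proposition 2 (Sharp Bounds and Large Markets).** *In every market,*
$$\rho\le\bar R<\bar\rho,$$
*with equality on the left if and only if $b=0$. In the $n$-fold replica,*
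$$\lim_{n\to\infty}\bar R=\begin{cases}\bar\rho&\text{if }\mathbf 1\in\operatorname{range}\Gamma,\\ \rho&\text{otherwise.}\end{cases}$$
*The ratio $R_i$ has the same limit whenever the copies of $i$ account for a non-vanishing share of the planner's total cost.*

The condition $\mathbf 1\notin\operatorname{range}\Gamma$ says that some weights summing to one cancel the bias entirely. Precision then grows linearly with the size of the market, and the buyer behaves as it would toward independent creators.

The limit $2^{-1/3}$ of Dai et al. is the case $\Gamma\propto\mathbf{11}'$. Within their model, this case is exceptional. If two distinct positive loadings are present, the limit is $1/2$, and all sufficiently large replicas violate non-degeneracy (Appendix A.3). Proposition 1(a) still applies to those markets.

## 4 Individual Creators: The Exact Reach of the Penalty

Outside the setting of its part (c), Proposition 1 concerns averages. We now show that this is unavoidable, and then identify conditions that restore individual guarantees.

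### 4.1 Two Factors Generate Every Outcome

Let $\pi_i=C_i(h_i^{\rm sp})/\sum_jC_j(h_j^{\rm sp})$ be creator $i$'s share of the planner's cost.

**Proposition 3 (All Possible Losses).** *Fix $k>0$.*

*(a) Let $\pi$ be a strictly positive probability vector and let $R\in[0,\infty)^N$. Some market has cost shares $\pi$ and effort ratios $R$ if and only if either $R_i=\rho$ for all $i$, or*
$$\sum_i\pi_i\big(R_i^{k/2}-\rho^{k/2}\big)\big(\bar\rho^{\,1+k/2}-R_i^{1+k/2}\big)>0.\tag{2}$$
*The market can be chosen with $\operatorname{rank}\Gamma\le2$. If in addition $\max_iR_i>\bar\rho$, it can be chosen non-degenerate, with nonnegative loadings on two independent factors.*

*(b) Consider non-degenerate markets with identical costs and nonnegative loadings on two independent factors. In this class, a correlated creator can have $R_i$ arbitrarily close to zero while an uncorrelated creator retains $\rho$. Moreover, for every $d>0$ outside $[1+k/2,\ 1+k]$, some market in the class has $\operatorname{Cov}_w(b_i,R_i^{\,d})<0$.*

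A term of (2) is positive exactly when $\rho<R_i<\bar\rho$. The ratios must therefore lie between the two constants on average, and they obey no further restriction. Part (b) shows that the range of exponents in Proposition 1(b) is exact.

### 4.2 Correlation Structures with Individual Guarantees

For positive definite $\Gamma$, write $L=\Gamma^{-1}$. Call $\Gamma$ a *potential* if $L_{ij}\le0$ for $i\ne j$ and $L\mathbf 1\ge0$. This means that, given everyone else's bias, a creator's expected bias is a combination of theirs with nonnegative coefficients summing to at most one.

One example is an *imitation forest*. Here $\zeta_j=\zeta_i+\nu_j$ when $i$ is the parent of $j$, and $\zeta_j=\nu_j$ at a root. The $\nu_j$ are independent centered Gaussians with variances $\sigma_j^2>0$.

**Proposition 4 (Individual Guarantees).** *Let $\Gamma$ be positive definite.*

*(a) If $\Gamma$ is a potential, then for all cost coefficients the market is non-degenerate and $\rho<R_i<1$ for every $i$.*

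*(b) Conversely, suppose that $L\mathbf 1$ has no zero entry. If $h_i^*\ge\rho h_i^{\rm sp}$ for every $i$ and all cost coefficients, then $\Gamma$ is a potential.*

*(c) In an imitation forest, $R_i<R_j$ whenever $j$ descends from $i$, whatever the cost coefficients.*

Thus, among generic covariances, potentials are exactly those under which nobody ever fares worse than an uncorrelated creator. They also guarantee that every creator under-produces, which can fail with one factor. Part (c) is an individual ranking with arbitrarily many factors: each creator loses proportionally more than all of her imitators.

### 4.3 General Convex Costs Can Reverse the Penalty

For a cost function $C$, let $m=C'$ be marginal cost and $\hat m(h)=(hm(h))'$ the buyer's marginal expenditure. Call $C$ *regular* if $C\in C^1[0,\infty)\cap C^2(0,\infty)$, $C(0)=m(0)=0$, and both $m$ and $\hat m$ are strictly increasing and unbounded. Define
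$$f(r)=m^{-1}(r^2),\qquad g(r)=\hat m^{-1}(r^2),\qquad \omega(v)=\frac{\hat m^{-1}(v)}{m^{-1}(v)}.$$
The number $\omega(v)$ is the effort ratio of a creator whose marginal value is fixed at $v$. Power costs have $\omega\equiv\rho$.

Say that $C$ *preserves the ranking* if $\beta_i<\beta_j$ implies $R_i\le R_j$ in every non-degenerate market with common cost $C$, $\Gamma=\sigma^2\beta\beta'$, and $\beta\ge0$.

**Proposition 5 (Costs That Preserve the Penalty).** *Let $C$ be regular.*

*(a) $C$ preserves the ranking if and only if*
$$x\mapsto\frac{g(1-\theta x)}{f(1-x)}\ \text{ is nondecreasing on }[0,1)\text{ for every }\theta\in(\omega(1),1).\tag{3}$$
*Condition (3) implies that $\omega$ is nonincreasing on $(0,1]$. The converse holds if $g$ is log-concave on $(0,1]$.*

*(b) If $C$ is a finite positive combination of at least two distinct powers, each of exponent greater than one, then it does not preserve the ranking. In some non-degenerate one-factor market, a creator with $\beta_i=0$ retains strictly more than one with $\beta_j>0$.*

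*(c) Allow the costs $c_iC$ with arbitrary $c_i>0$. Unless $C$ is a power cost, some non-degenerate one-factor market with two creators strictly reverses both the ranking and the first inequality of Proposition 1(a).*

Correlation and curvature can pull in opposite directions. Under a sum of powers, higher powers dominate at higher effort. Original creators, who work the most, then have less elastic supply, and the buyer cuts their effort by less. By part (c), power costs are exactly the regular cost shapes for which Proposition 1 holds with arbitrary coefficients.

### 4.4 Remaining Challenges

Proposition 4(b) leaves out singular covariances and those for which $L\mathbf 1$ has a zero entry. We also do not characterize all covariances under which conformity ranks every pair of creators. Finally, our analysis is static and assumes public information and contractible effort. It does not address the dynamic model or the intermediary of Dai et al.

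## 5 Conclusion

The originality penalty does not depend on there being a single trend. Under power costs and any correlation structure, market power moves the model toward conforming content, and aggregate retained effort lies between two explicit constants. The ranking of individual creators is more fragile, since a second factor or a mixed cost function can reverse it. A policy that compensates creators for their individual losses therefore needs information on both the correlation structure and the curvature of costs.

# Technical Appendices

## A Proofs for Section 3

We first derive the first-order conditions and then prove Propositions 1 and 2. Write $\Gamma=BB'$ and
$$q=1+2/k,\qquad t_i=c_i^{-1/k},\qquad [x]^q=\operatorname{sign}(x)|x|^q.$$

We repeatedly use the following *revealed-preference inequality*. Suppose that $x_1\ne x_2$ are the unique minimizers of $A+\lambda_1D$ and $A+\lambda_2D$ on the same set, with $\lambda_1<\lambda_2$. Then $D(x_2)<D(x_1)$, as adding the two strict optimality inequalities shows.

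### A.1 First-Order Conditions

**Lemma 6 (Effective Precision).** *For $h\ge0$, put $H=\operatorname{diag}(h)$, $r=(I+\Gamma H)^{-1}\mathbf 1$, and $u=Hr$. Then*
$$K(h)=\mathbf 1'u=\min_z\Big\{\|z\|^2+\sum_ih_i\big(1-(Bz)_i\big)^2\Big\}.$$
*The function $K$ is concave, with $\partial K/\partial h_i=r_i^2$. For $h\neq0$, we have $K>0$, $w=u/K$, and $\operatorname{Cov}(\zeta_i,\hat X-X)/\operatorname{Var}(\hat X)=(\Gamma u)_i=1-r_i$.*

*Proof.* The matrix $\Gamma H$ has the same eigenvalues as $H^{1/2}\Gamma H^{1/2}$, so $I+\Gamma H$ is invertible. By definition, $r+\Gamma u=\mathbf 1$. On the creators with positive effort, this reads $(H^{-1}+\Gamma)u=\mathbf 1$. Generalized least squares then gives $K=\mathbf 1'u$ and $w=u/K$, and the covariance formula follows.

The point $z=B'u$ has $\mathbf 1-Bz=r$. It thus satisfies the first-order condition $z=B'H(\mathbf 1-Bz)$ of the displayed strictly convex problem, and its value is $u'\Gamma u+u'r=\mathbf 1'u$. So $K$ is a minimum of affine functions of $h$, and the envelope theorem gives its gradient. ∎

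Since $K(h)\le\sum_ih_i$, both objectives in (1) are strictly concave and attain their maxima. Their optimality conditions are
$$r_i^2=C_i'(h_i)\quad\text{(planner)},\qquad r_i^2=\big(h_iC_i'(h_i)\big)'\quad\text{(buyer)}.\tag{4}$$
These also hold at $h_i=0$, where optimality requires $r_i^2\le0$. The same reasoning applies to the regular costs of Section 4.3.

For power costs, define the strictly convex functions
$$\Phi(u)=\frac q{q+1}\sum_it_i^{-1/q}|u_i|^{1+1/q},\qquad \Psi(r)=\frac1{q+1}\sum_it_i|r_i|^{q+1}.$$

**Lemma 7 (Planner and Buyer).** *For each $\tau>0$, the system*
$$r+\Gamma u=\mathbf 1,\qquad u_i=\tau t_i[r_i]^q\quad\text{for all }i\tag{5}$$
*has a unique solution $(r(\tau),u(\tau))$, which is continuous in $t$. The planner's solution is $\tau=1$ and the buyer's is $\tau=\rho$, with efforts $h_i=\tau t_i|r_i|^{2/k}$. Moreover, $r(\tau)=\mathbf 1-Bz(\tau)$, and*
$$u(\tau)=\arg\min_u\ \tfrac12u'\Gamma u-\mathbf 1'u+\tau^{-1/q}\Phi(u),\tag{6}$$
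$$z(\tau)=\arg\min_z\ \tfrac12\|z\|^2+\tau\Psi(\mathbf 1-Bz).\tag{7}$$

*Proof.* The second equation of (5) says $\nabla\Phi(u)=\tau^{1/q}r$. Hence (5) is the first-order condition of the strictly convex, coercive problem (6). This gives existence, uniqueness, and continuity. The point $z=B'u(\tau)$ satisfies the first-order condition of (7). Finally, (4) gives $h_i=\tau t_i|r_i|^{2/k}$ with $\tau=1$ or $\tau=\rho$, and $u_i=h_ir_i$ turns this into (5). ∎

From now on, $(r,u)$ is the planner's solution and $(r^*,u^*)$ is the buyer's. The lemmas give
$$b=\mathbf 1-r=\Gamma u,\qquad \pi_i=\frac{u_ir_i}{u'r},\qquad R_i=\rho\left|\frac{r_i^*}{r_i}\right|^{2/k}=\bar\rho\left|\frac{u_i^*}{u_i}\right|^{2/(k+2)}.\tag{8}$$

### A.2 Universal Originality Penalty (Proof of Proposition 1)

We have $h^*\ne h^{\rm sp}$. Otherwise (4) would force $h=0$ and $r=0$, whereas $h=0$ gives $r=\mathbf 1$. The buyer maximizes $K-(1+k)\sum_iC_i$, so revealed preference shows that total cost is strictly lower at $h^*$. Optimality of $h^{\rm sp}$ then gives
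$$K(h^{\rm sp})-K(h^*)\ge\sum_iC_i(h_i^{\rm sp})-\sum_iC_i(h_i^*)>0.$$

Put $\alpha=K(h^*)/K(h^{\rm sp})\in(0,1)$ and $v=u^*/\alpha$. Then $u=K(h^{\rm sp})w^{\rm sp}$ and $v=K(h^{\rm sp})w^*$. By (5),
$$\Gamma u+\nabla\Phi(u)=\mathbf 1,\qquad \Gamma v+\lambda\nabla\Phi(v)=\alpha^{-1}\mathbf 1,\qquad \lambda:=\rho^{-1/q}\alpha^{1/q-1}>1.$$
On the hyperplane $\{x:\mathbf 1'x=K(h^{\rm sp})\}$, the vectors $u$ and $v$ are therefore the unique minimizers of $\frac12x'\Gamma x+\Phi(x)$ and $\frac12x'\Gamma x+\lambda\Phi(x)$, respectively.

They coincide exactly when $\Gamma u+\lambda\nabla\Phi(u)=\mathbf 1+(\lambda-1)r$ is a constant vector, that is, when $b$ is constant. Suppose from now on that $b$ is not constant. Revealed preference and convexity of $\Phi$ give
$$r'(v-u)=\nabla\Phi(u)'(v-u)\le\Phi(v)-\Phi(u)<0.\tag{9}$$

*Part (a).* Since $\mathbf 1'(v-u)=0$, inequality (9) gives $b'(v-u)>0$. Also,
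$$v'\Gamma v-u'\Gamma u=2b'(v-u)+(v-u)'\Gamma(v-u)>0.$$
Dividing by $K(h^{\rm sp})$ and by its square gives the two claims.

*Part (b).* Here $r,u>0$. Let $x_i=|v_i|/u_i$, which by (8) is a common positive multiple of $R_i^{1+k/2}$. The exponent $\mu=d/(1+k/2)$ lies in $[1,1+1/q]$. Using $u_ir_i=t_i^{-1/q}u_i^{1+1/q}$ and (9), we get
$$\sum_i\pi_ix_i^{1+1/q}=\frac{\Phi(v)}{\Phi(u)}<1,\qquad \sum_iw_i^{\rm sp}x_i=\sum_i|w_i^*|\ge1.$$
The power mean inequality yields $\sum_i\pi_ix_i^\mu<1\le\sum_iw_i^{\rm sp}x_i^\mu$. Put $\delta=\sum_iw_i^{\rm sp}r_i>0$, so that $w_i^{\rm sp}r_i=\delta\pi_i$. Then
$$\operatorname{Cov}_w(b_i,x_i^\mu)=\delta\Big(\sum_iw_i^{\rm sp}x_i^\mu-\sum_i\pi_ix_i^\mu\Big),\tag{10}$$
which is positive.

*Part (c).* Both $r$ and $r^*$ lie in $\operatorname{span}(\mathbf 1,\beta)$. Since $r$ is not constant, $r^*=\theta r+\xi\mathbf 1$ for some scalars $\theta,\xi$. Thus
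$$\frac{v_i}{u_i}=\frac\rho\alpha\Big[\theta+\frac\xi{1-b_i}\Big]^q.$$
By part (a), $\operatorname{Cov}_w(b_i,v_i/u_i)=b'(w^*-w^{\rm sp})>0$. If $\xi\le0$, then $v_i/u_i$ would be a nonincreasing function of $b_i$ and this covariance would be nonpositive. Hence $\xi>0$.

Next, $\Gamma(v-u)$ equals $(1-\theta/\alpha)r$ plus a constant vector. Therefore
$$0\le(v-u)'\Gamma(v-u)=(1-\theta/\alpha)\,r'(v-u),$$
and (9) gives $\theta\ge\alpha>0$. It follows that $R_i=\rho\big(\theta+\xi/(1-b_i)\big)^{2/k}$ is strictly increasing in $b_i$. ∎

### A.3 Sharp Bounds and Large Markets (Proof of Proposition 2)

At a solution of (5), we have $c_ih_i^{k+1}=\tau^{k+1}t_i|r_i|^{q+1}$ and $\Phi(u)=q\tau^{1+1/q}\Psi(r)$. Since $\rho^{k-1/q}=\bar\rho^{\,k+1}$,
$$\bar R^{k+1}=\rho^{k+1}\frac{\Psi(r^*)}{\Psi(r)}=\bar\rho^{\,k+1}\frac{\Phi(u^*)}{\Phi(u)}.\tag{11}$$
The precisions differ, so $u^*\ne u$. Revealed preference in (6) gives $\Phi(u^*)<\Phi(u)$, which is the upper bound.

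In (7) it gives $\Psi(r^*)\ge\Psi(r)$, with equality only if $r^*=r$. In that case $u^*=\rho u$ and $\Gamma u^*=\Gamma u$, so $b=0$. Conversely, if $b=0$, then $(r,\rho u)$ solves the buyer's system and $\bar R=\rho$.

In the $n$-fold replica, assigning $r_i(n\tau)$ and $u_i(n\tau)/n$ to each copy of $i$ solves (5). So (8) and (11) apply with the solutions at $\tau=n$ and $\tau=\rho n$. It remains to let $\tau\to\infty$.

Suppose first that $\mathbf 1\notin\operatorname{range}\Gamma$. Let $r^\infty=\mathbf 1-Bz^\infty\ne0$ be the unique minimizer of $\Psi$ on $\mathbf 1+\operatorname{range}\Gamma$. By (7),
$$\Psi(r(\tau))\le\Psi(r^\infty)+\|z^\infty\|^2/(2\tau).$$
Hence $r(\tau)\to r^\infty$, and $\bar R\to\rho$. The total cost share of the copies of $i$ has a positive limit exactly when $r_i^\infty\ne0$, and then (8) gives $R_i\to\rho$.

Suppose instead that $\mathbf 1\in\operatorname{range}\Gamma$. Let $u^\infty\neq0$ be the unique minimizer of $\Phi$ on $\{u:\Gamma u=\mathbf 1\}$. It also minimizes $\frac12u'\Gamma u-\mathbf 1'u$, so (6) gives $\Phi(u(\tau))\le\Phi(u^\infty)$. Thus $u(\tau)$ is bounded, and $r(\tau)=\tau^{-1/q}\nabla\Phi(u(\tau))\to0$. Every limit point of $u(\tau)$ solves $\Gamma u=\mathbf 1$ and so equals $u^\infty$. Hence $\bar R\to\bar\rho$. The cost share of $i$ has a positive limit exactly when $u_i^\infty\ne0$, and then $R_i\to\bar\rho$. ∎

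**Remark (Large One-Factor Markets).** Let $\Gamma=\sigma^2\beta\beta'$ with $\beta\ge0$ and at least two distinct positive loadings. The first case applies, with $r^\infty=\mathbf 1-\Lambda\beta$ for a scalar $\Lambda$ satisfying $\sum_it_i\beta_i[r_i^\infty]^q=0$. The terms of this sum cannot all vanish, so one is negative. Hence some $b_i$ exceeds one in every sufficiently large replica.

## B Proofs for Section 4

### B.1 All Possible Losses (Proof of Proposition 3)

Put
$$y_i=(R_i/\rho)^{k/2},\qquad a_i=\rho y_i^q=R_iy_i=(R_i/\bar\rho)^{1+k/2},\qquad Q=\sum_i\pi_i(y_i-1)(1-a_i).$$
Condition (2) is equivalent to $Q>0$.

*Part (a), necessity.* If $R$ is not identically $\rho$, then $\Gamma(u-u^*)=r^*-r\ne0$. Therefore
$$0<(u-u^*)'\Gamma(u-u^*)=(u'r)\sum_i\pi_i\Big(\frac{r_i^*}{r_i}-1\Big)\Big(1-\frac{u_i^*}{u_i}\Big).$$
The pair $(r_i^*/r_i,\,u_i^*/u_i)$ equals $\pm(y_i,a_i)$. Since $-(y_i+1)(1+a_i)\le(y_i-1)(1-a_i)$, we obtain $Q>0$.

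*Part (a), sufficiency.* If $R\equiv\rho$, take $\Gamma=0$ and $t=\pi$. Now assume $Q>0$. We will choose $\delta\in(0,1)$ and a vector $u$ with nonzero entries summing to one, and then set
$$r_i=\delta\pi_i/u_i,\qquad t_i=u_i/[r_i]^q>0,\qquad r_i^*=y_ir_i,\qquad u_i^*=a_iu_i.$$
The second equation of (5) then holds for $(r,u)$ at $\tau=1$ and for $(r^*,u^*)$ at $\tau=\rho$. By Lemma 7 and (8), it suffices to find a positive semidefinite $\Gamma$ with
$$\Gamma u=\mathbf 1-r,\qquad \Gamma(u-u^*)=r^*-r.\tag{12}$$

If $R$ is constant, then $Q>0$ means $a<1<y$. Take $u=\pi$, $\delta=(1-a)/(y-a)$, and $\Gamma=(1-\delta)\mathbf{11}'$. Substitution verifies (12).

If $R$ is not constant, put $\Delta=\sum_i\pi_i(y_i-a_i)$. We claim that for all small $\delta$ there is a vector $u$ with nonzero entries such that
$$\mathbf 1'u=1,\qquad a'u=1-\delta\Delta.\tag{13}$$
Note that $Q>0$ forces $\min_ia_i<1$. There are two cases.

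- Suppose $\max_ia_i>1$. Take any strictly positive probability vector $w^0$ with $a'w^0=1$. Since $\mathbf 1$ and $a$ are linearly independent, (13) has a solution $u=w^0+O(\delta)$, which is positive for small $\delta$.
- Suppose $\max_ia_i\le1$. Then all $R_i\le\bar\rho<1$, so $\Delta=\sum_i\pi_iy_i(1-R_i)>0$. For small $\delta$, the number $1-\delta\Delta$ differs from every $a_j$. Given $i$, choose $j$ with $a_j\ne a_i$. The solution of (13) supported on $\{i,j\}$ has $u_i\ne0$. So no coordinate vanishes on the whole solution set, and a generic solution has no zero entry.

Form the $N\times2$ matrices $U=(u,\ u-u^*)$ and $V=(\mathbf 1-r,\ r^*-r)$, and put $Y=\sum_i\pi_i(y_i-1)$. By (13),
$$M:=U'V=\begin{pmatrix}1-\delta&\delta Y\\ \delta Y&\delta Q\end{pmatrix}.$$
This matrix is symmetric, and it is positive definite for small $\delta$. Thus $\Gamma=VM^{-1}V'$ is positive semidefinite of rank two and satisfies $\Gamma U=V$, which is (12).

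If $\max_iR_i>\bar\rho$, the first case applies. Then $r>0$, so the market is non-degenerate. Each row of $V$ is $(1+O(\delta),\,O(\delta))$, while
$$M^{-1}=\begin{pmatrix}1+O(\delta)&O(1)\\O(1)&O(1/\delta)\end{pmatrix}.$$
Hence every entry of $\Gamma$ is $1+O(\delta)$. So $\Gamma$ is the Gram matrix of planar vectors with small pairwise angles. A rotation puts them all in the positive quadrant, giving nonnegative loadings on two independent factors.

*Part (b).* It suffices to give examples with unequal costs. Indeed, replace creator $i$ by $\lceil nt_i\rceil$ copies, each with parameter $t=1/n$. This amounts to replacing $t_i$ by $\lceil nt_i\rceil/n$ in (5). By continuity, strict inequalities survive for large $n$.

For the first claim, take $R_1>0$ arbitrarily small, $R_2\in(\rho,\bar\rho)$, and $R_3>\bar\rho$, with $\pi$ concentrated near creator 2. Apply part (a) and add a creator with $\zeta=0$.

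For the second claim, let $\mu=d/(1+k/2)$. Write $Q=\sum_i\pi_i\chi(a_i)$, where $\chi(a)=((a/\rho)^{1/q}-1)(1-a)$ is positive on $(\rho,1)$. In the first case of the construction, $w^{\rm sp}=u\to w^0$ as $\delta\to0$. By identity (10), it suffices to find $a$ and strictly positive probability vectors $\pi,w^0$ with
$$Q>0,\qquad a'w^0=1,\qquad \sum_iw_i^0a_i^\mu<\sum_i\pi_ia_i^\mu.$$

If $\mu<1$, take $a=(\frac12,a_2,\frac32)$. By strict concavity, we can choose $a_2\in(\rho,1)$ with $a_2^\mu>\frac12\big((\frac12)^\mu+(\frac32)^\mu\big)$. Take $\pi$ close to $(0,1,0)$, and take $w^0$ close to $(\frac12,0,\frac12)$ with $a'w^0=1$.

If $\mu>1+1/q$, take $a=(a_1,1,A)$ with $a_1\in(\rho,1)$ and $A$ large. Set $\pi_1=\frac12$ and $\pi_3=\epsilon A^{-1-1/q}$. Then $Q\ge\chi(a_1)/2-\epsilon\rho^{-1/q}$, which is positive for a small $\epsilon$ independent of $A$. For large $A$,
$$\sum_i\pi_ia_i^\mu\ge\epsilon A^{\mu-1-1/q}>2.$$
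Finally, take $w^0$ with $a'w^0=1$ so close to $(0,1,0)$ that $\sum_iw_i^0a_i^\mu<2$. ∎

### B.2 Individual Guarantees (Proof of Proposition 4)

Let $\kappa=L\mathbf 1$. Multiplying (5) by $L$ gives
$$T_\tau(r(\tau))=\kappa,\qquad\text{where }T_\tau(x)_i=(Lx)_i+\tau t_i[x_i]^q.$$
Equivalently, $r(\tau)$ minimizes $\frac12x'Lx-\kappa'x+\tau\Psi(x)$.

*Part (a).* We first prove a comparison principle. Suppose $T_\tau(x)\ge T_\tau(y)$ coordinatewise, and let $z=(y-x)_+$. Since the off-diagonal entries of $L$ are nonpositive,
$$0\ge z'\big(T_\tau(y)-T_\tau(x)\big)\ge z'L(y-x)\ge z'Lz.$$
So $x\ge y$. If $x_i=y_i$, then $0\le\sum_{j\ne i}L_{ij}(x_j-y_j)$, which forces $x_j=y_j$ whenever $L_{ij}<0$. Consequently, $x>y$ throughout every connected component of the graph of $L$ on which $T_\tau(x)\ne T_\tau(y)$.

The vector $\kappa$ is nonzero on every component $S$, because $\sum_{i\in S}\kappa_i=\mathbf 1_S'L\mathbf 1_S>0$. We apply the principle three times:

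- $T_1(r)=\kappa\ge T_1(0)$ gives $r>0$, which is non-degeneracy.
- $T_\rho(r^*)=\kappa>T_\rho(r)$ gives $r^*>r$.
- $T_1(r)=\kappa\ge\rho^{k/2}\kappa=T_1(\rho^{k/2}r^*)$ gives $r>\rho^{k/2}r^*$.

By (8), $\rho<R_i<1$ for all $i$.

*Part (b).* The hypothesis says that $|r_i^*|\ge|r_i|$ for all $i$ and all positive $t$. For a nonempty set $S$ of creators, define $G^S=(L_{SS})^{-1}$ and $x^S=G^S\kappa_S$. For the full set, $x^S=\mathbf 1$.

Suppose that $x^S\ge0$ and $|S|\ge2$, and fix $j\in S$. Hold $t_j=s>0$ fixed, send $t_l\to\infty$ for $l\notin S$, and send $t_l\to0$ for $l\in S\setminus\{j\}$. The minimizers $r$ stay bounded, as comparison with $x=0$ shows. Any limit point vanishes outside $S$ and minimizes the limiting objective among such vectors. Hence $r_S$ converges to the unique solution $x(s)$ of
$$L_{SS}\,x+s[x_j]^qe_j=\kappa_S,\tag{14}$$
where $e_j$ is the $j$th unit vector. Likewise, $r_S^*\to x(\rho s)$. Therefore
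$$|x_l(\rho s)|\ge|x_l(s)|\qquad\text{for all }l\in S,\ s>0.\tag{15}$$

Write (14) as $x(s)=x^S-\varphi(s)G^Se_j$, where $\varphi(s)=s[x_j(s)]^q$. Its $j$th coordinate reads $x_j+G_{jj}^Ss[x_j]^q=x_j^S$. If $x_j^S=0$, then $x_j(s)$ and $\varphi(s)$ vanish identically. If $x_j^S>0$, then $x_j(s)$ decreases strictly to zero, and $\varphi(s)$ increases strictly from zero to a finite limit. In both cases, the other rows of (14) show that $x_l(s)\to x_l^{S\setminus\{j\}}$ as $s\to\infty$, for $l\ne j$.

Each $x_l(s)$ thus starts at $x_l^S\ge0$ and is constant or strictly monotone. By (15), it can neither increase nor become negative. For $l\in S\setminus\{j\}$ we conclude that
$$x_l^S\ge x_l^{S\setminus\{j\}}\ge0,\qquad\text{and}\qquad G_{lj}^S\ge0\ \text{ if }x_j^S>0.\tag{16}$$
By downward induction, $x^S\ge0$ for every nonempty $S$, and (16) always holds.

Singletons give $x_j^{\{j\}}=\kappa_j/L_{jj}\ge0$. Since $\kappa$ has no zero entry, $\kappa>0$. For a pair $S=\{j,l\}$, (16) gives $x_j^S\ge x_j^{\{j\}}>0$, and then
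$$0\le G_{lj}^S=-L_{lj}/\det L_{SS}.$$
So $L_{lj}\le0$, and $\Gamma$ is a potential.

*Part (c).* In an imitation forest,
$$x'Lx=\sum_j\frac{(x_j-x_{\text{parent}(j)})^2}{\sigma_j^2},$$
where the parent's value is taken to be zero at a root. Hence $\Gamma$ is a potential and part (a) applies.

Let $D_j$ be the sum of $u_l$ over $j$ and her descendants, and define $D_j^*$ from $u^*$ in the same way. If $i$ is the parent of $j$, then
$$r_i-r_j=\operatorname{Cov}(\nu_j,u'\zeta)=\sigma_j^2D_j,$$
and similarly for the buyer. Therefore
$$J_j:=D_jr_j^*-D_j^*r_j=D_jr_i^*-D_j^*r_i=\frac{r_ir_j^*-r_i^*r_j}{\sigma_j^2}.$$
Using the first expression for $J_j$ and the second for her children, we obtain
$$J_j=r_jr_j^*\,(h_j^{\rm sp}-h_j^*)+\sum_{l\text{ child of }j}J_l.$$
The first term is positive by part (a). Induction from the leaves gives $J_j>0$. Thus $r_j^*/r_j>r_i^*/r_i$, and $R_j>R_i$ by (8). ∎

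### B.3 Costs That Preserve the Penalty (Proof of Proposition 5)

Since $m(h)$ is the average of $\hat m$ over $[0,h]$, we have $\hat m(0+)=0$ and $\hat m>m$ on $(0,\infty)$. In particular, $0<\omega<1$. The functions $F(r)=rf(r)$ and $G(r)=rg(r)$ are continuous and strictly increasing on $\mathbb R$.

*Part (a).* Consider a non-degenerate one-factor market with $\beta\ne0$. By Lemma 6 and (4), $r=\mathbf 1-\Lambda\beta$ and $r^*=\mathbf 1-\Lambda^*\beta$, where $\Lambda,\Lambda^*>0$ are the unique solutions of
$$\Lambda=\sigma^2\sum_i\beta_iF(1-\beta_i\Lambda),\qquad \Lambda^*=\sigma^2\sum_i\beta_iG(1-\beta_i\Lambda^*).$$
Put $\theta=\Lambda^*/\Lambda$, and recall that $b_i=\beta_i\Lambda\in[0,1)$. Then $R_i=g(1-\theta b_i)/f(1-b_i)$, and $\theta$ is the zero of the strictly decreasing function
$$Z(\vartheta)=\sum_ib_i\big(G(1-\vartheta b_i)-\vartheta F(1-b_i)\big).$$
Every nonzero $b\in[0,1)^N$ arises in this way: take $\beta=b$ and $\sigma^{-2}=\sum_ib_iF(1-b_i)$.

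Assume (3). By continuity, it also holds at $\theta_0=\omega(1)$, so $g(1-\theta_0x)\ge\theta_0f(1-x)$ on $[0,1)$. Since $1-\theta_0x>1-x$ for $x>0$, we get $Z(\theta_0)>0$. Also $Z(1)<0$, because $g<f$ on $(0,1]$. Hence $\theta\in(\theta_0,1)$, and (3) gives the ranking.

Conversely, fix $\theta\in(\theta_0,1)$ and $0\le x_1<x_2<1$. The function $x\mapsto G(1-\theta x)-\theta F(1-x)$ is negative at $0$ and positive at $1$, so it has a zero $x_0\in(0,1)$. Take the market with conformities $x_1$, $x_2$, and $n$ copies of $x_0$. As $n\to\infty$, the function $Z/n$ converges pointwise to a strictly decreasing function that vanishes at $\theta$. So the zero of $Z$ tends to $\theta$, and
$$R_i\to\frac{g(1-\theta x_i)}{f(1-x_i)}\qquad(i=1,2).\tag{17}$$
If $C$ preserves the ranking, (3) follows.

Letting $\theta\uparrow1$ in (3) shows that $\omega((1-x)^2)$ is nondecreasing in $x$. So $\omega$ is nonincreasing on $(0,1]$. For the converse, write
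$$\frac{g(1-\theta x)}{f(1-x)}=\omega\big((1-x)^2\big)\,\frac{g(1-\theta x)}{g(1-x)}.$$
If $\ell=\log g$ is concave, comparing chord slopes gives, for $x_1<x_2$,
$$\ell(1-\theta x_1)-\ell(1-\theta x_2)\le\theta\big(\ell(1-x_1)-\ell(1-x_2)\big)<\ell(1-x_1)-\ell(1-x_2).$$
The second factor is therefore increasing, and (3) follows.

*Part (b).* Write $m(h)=\sum_j\alpha_jh^{k_j}$, with $\alpha_j>0$ and distinct $k_j>0$. Fix $h>0$ and let $\omega_0=\omega(m(h))$. The equation $\hat m(\omega_0h)=m(h)$ reads
$$\sum_j\alpha_jh^{k_j}\psi(k_j)=0,\qquad \psi(k)=(1+k)\omega_0^k-1.$$
The sign of $\psi(k)$ is that of $k^{-1}\log(1+k)+\log\omega_0$, which is strictly decreasing in $k$. Since there are at least two exponents, both signs occur in the sum. So $\psi$ is positive below some $k_0>0$ and negative above it. For $\lambda>1$,
$$\hat m(\omega_0\lambda h)-m(\lambda h)=\sum_j\alpha_jh^{k_j}\psi(k_j)\big(\lambda^{k_j}-\lambda^{k_0}\big)<0.$$
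Thus $\omega(m(\lambda h))>\omega_0$, and $\omega$ is strictly increasing.

Now apply (17) with $x_1=0$, $x_2=\frac12$, and $\theta$ close to one. Then $R_1=\omega(1)$, while $R_2$ is arbitrarily close to $\omega(1/4)<\omega(1)$.

*Part (c).* Suppose first that $\omega$ is not constant. Choose $c_1,c_2$ with $\omega(1/c_1)>\omega(1/c_2)$, and let $\beta=(0,\epsilon)$ and $\sigma=1$. For both the planner and the buyer, $r_1=1$ and $r_2=1/(1+\epsilon^2h_2)$, with $h_2\le m^{-1}(1/c_2)$ by (4). So the market is non-degenerate, and $b_1=0<b_2$.

As $\epsilon\to0$, both $R_i$ and $u_i^*/u_i$ tend to $\omega(1/c_i)$. For small $\epsilon$ we therefore have $R_1>R_2$ and $w_2^*<w_2^{\rm sp}$. Both conclusions are strictly reversed.

It remains to show that a constant $\omega$ forces a power cost. We use the following result.

> **Theorem (Deny, 1960).** Let $P$ be a probability measure on $\mathbb R$ with a density. Suppose that $M\ge0$ is continuous and $M(x)=\int M(x+y)\,P(dy)$ for all $x$. Then $M(x)=\int e^{kx}\,\nu(dk)$ for a nonnegative measure $\nu$ carried by $\{k\in\mathbb R:\int e^{ky}P(dy)=1\}$.

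If $\omega$ is constant, then $\hat m(h)=m(h/\omega)$, so $hm(h)=\int_0^hm(y/\omega)\,dy$. For $M(x)=m(e^x)$, this becomes
$$M(x)=\int_0^\infty M(x-\log\omega-s)\,e^{-s}\,ds.$$
The exponents allowed by the theorem satisfy $\omega^{-k}=1+k$. The left side is strictly convex in $k$, so there is at most one root besides $k=0$. Hence $M(x)=A_0+A_1e^{kx}$ with $A_0,A_1\ge0$. Since $M$ is strictly increasing and tends to zero as $x\to-\infty$, we have $k>0$ and $A_0=0$. Therefore $m(h)=A_1h^k$, and $C$ is a power cost. ∎
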